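\documentclass[10pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\proj}{proj}
\newcommand{\cconv}{\overline{\conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}
\title{The generalized Chv\'atal-Gomory closure beyond linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the solutions of an integer program are known to lie in a set $S$, a Chv\'atal-Gomory cut can be tightened until it touches $S$. Dash, G\"unl\"uk and Lee proved that the resulting closure of a rational polyhedron $P$ is a rational polyhedron if $S$ is the set of integer solutions of a rational linear system and $P\subseteq\conv(S)$. We prove this for systems of rational convex polynomial inequalities, which may involve auxiliary integer and continuous variables. For linear systems we remove the assumption $P\subseteq\conv(S)$, and we allow $S$ to be any mixed-integer linear representable set, with cuts that use the continuous variables. We also show that polyhedrality can fail if $S$ comes from an irrational polyhedron, from rational second-order cone constraints or from a union of two rational polyhedra, or if $P$ is an irrational polytope.
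\end{abstract}

\section{Introduction}

Rounding down the right-hand side of a valid inequality with integer coefficients gives a \emph{Chv\'atal-Gomory (CG) cut}~\cite{G58,C73}. Schrijver~\cite{S80} showed that the points of a rational polyhedron that survive all CG cuts form a rational polyhedron. The same conclusion is now known for irrational polytopes~\cite{DS13}, for compact convex sets~\cite{DDV,BP}, and for sums of a compact convex set and a rational polyhedral cone~\cite{Zhu}.

One can do better than rounding if the feasible points are known to belong to a set $S$. An inequality $\alpha x\le\beta$ with $\alpha\in\Z^n$ that is valid for a polyhedron $P$ can then be replaced by
\[
\alpha x\le\floor{\beta}_{S,\alpha}:=\max\{\alpha z:\ z\in S,\ \alpha z\le\beta\}.
\]
This is an \emph{$S$-CG cut}, and the points of $P$ that satisfy all such cuts form the \emph{$S$-CG closure} $P_S$. Dunkel and Schulz~\cite{DS12} proved the analogue of Schrijver's theorem for $S=\{0,1\}^n$, and Dash, G\"unl\"uk and Lee~\cite{DGL21} proved it for sets given by variable bounds. The most general result we know of is the main theorem of~\cite{DGL22}: if $S=R\cap\Z^n$ for a rational polyhedron $R$, then $P_S$ is a rational polyhedron for every rational polyhedron $P\subseteq\conv(S)$. That paper also treats mixed-integer sets, for cuts that do not involve the continuous variables.

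Our first result is that the constraints defining $S$ need not be linear.

\begin{theorem}\label{thm:poly}
Let $f_1,\dots,f_m$ be convex polynomials on $\R^{n+p+q}$ with rational coefficients, and let
\begin{equation}\label{eq:poly}
S=\{x\in\Z^n:\ \text{there is } y\in\Z^p\times\R^q \text{ with } f_i(x,y)\le0 \text{ for } i=1,\dots,m\}.
\end{equation}
If $P$ is a rational polyhedron contained in the closed convex hull $\cconv(S)$, then $P_S$ is a rational polyhedron.
\end{theorem}

The main theorem of~\cite{DGL22} is the case of degree one with $p=q=0$. Already in degree two, $\conv(S)$ can have infinitely many vertices, as it does for $S=\{x\in\Z^2:x_2\ge x_1^2\}$.

For linear constraints we remove the other restrictions. A subset of $\R^n$ is \emph{mixed-integer linear representable} if it is the image under a rational linear map of $R\cap(\Z^p\times\R^q)$, where $R$ is a rational polyhedron.

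\begin{theorem}\label{thm:mixed}
Let $S\subseteq\R^n$ be mixed-integer linear representable, and let $P\subseteq\R^n$ be any rational polyhedron. Then $P_S$, taken over all $\alpha\in\Z^n$, is a rational polyhedron.
\end{theorem}

Our third result shows that several natural further extensions are false.

\begin{theorem}\label{thm:neg}
In each of the following settings there are a set $S$ and a simplex $P\subseteq\conv(S)$ such that $P_S$ is not a polyhedron:
\begin{enumerate}
\item[(a)] $P$ is rational and $S=R\cap\Z^6$ for a polyhedron $R$ with data in $\mathbb Q(\sqrt2)$;
\item[(b)] $P$ is rational and $S=(R_1\cup R_2)\cap\Z^6$ for rational polyhedra $R_1,R_2$;
\item[(c)] $P$ has data in $\mathbb Q(\sqrt2)$ and $S=R\cap\Z^4$ for a rational polyhedron $R$.
\end{enumerate}
The set $S$ in (a) has the form~\eqref{eq:poly} with rational second-order cone constraints in place of the polynomial ones.
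\end{theorem}

By (c), the results of~\cite{DS13,DDV,BP} on irrational polytopes do not carry over to $S$-CG cuts.

Theorems~\ref{thm:poly} and~\ref{thm:mixed} both follow from Theorem~\ref{thm:main}, which describes $P_S$ for a class of sets that we call tame. Its proof shows that in every sequence of cuts that are not valid for $S$, infinitely many are dominated by members of a single rational polyhedral family of cuts. We prove this in Section~\ref{sec:cyl} when the recession cone of $\cconv(S)$ is a subspace, and in Section~\ref{sec:pointed} when it is pointed. The pointed case is the main step. Section~\ref{sec:general} reduces the general case to these two. Sections~\ref{sec:poly} and~\ref{sec:mixed} deduce Theorems~\ref{thm:poly} and~\ref{thm:mixed}, and Section~\ref{sec:neg} proves Theorem~\ref{thm:neg}. No earlier polyhedrality theorem for closures is used.

\subsection{Related work}

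An $S$-CG cut comes from an $S$-free split, also called a wide split~\cite{BLTW}, that has one empty side. Polyhedrality without the assumption $P\subseteq\conv(S)$ was known for finite $S$ and for $S=F\times\Z^l$ with $F$ finite~\cite{DGL21}. The related aggregation closure is polyhedral for packing and covering problems~\cite{PPP,DGLZ}.

We use three ideas from earlier work on $S$-CG cuts. Grouping cuts by the way they partition a finite set is due to Dunkel and Schulz~\cite{DS12}. The second idea is to subtract from an inequality $\Delta$ times an integral one, where $\Delta$ is its least positive slope along a ray of $\conv(S)$, and to compensate by moving along that ray~\cite{DGL21,DGL22}. The third is to enlarge $S$ when the slopes have mixed signs~\cite{DGL22}. In those papers the integral inequality is obtained from the multipliers of a packing or covering system, in an argument that uses the finite list of vertices of $\conv(S)$. We replace that step by an induction over rational subspaces (Lemma~\ref{lem:approx}), which needs only the recession cone. As in~\cite{DDV,BP}, the induction approximates an irrational limit direction by integer vectors. Finiteness arguments based on sequences and Dickson's lemma appear in~\cite{Av,DGLZ,Zhu}.

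Our definition of tameness constrains all rational projections of a set. In this respect it resembles the rationally unbounded sets of Lubin, Vielma and Zadik~\cite{LVZ}. The recession properties of convex polynomials used in Section~\ref{sec:poly} are classical (see~\cite{BM}), and so is the decomposition used in Section~\ref{sec:mixed} (see~\cite{JL}).

\subsection{Formal definitions and the general theorem}

Theorems~\ref{thm:poly} and~\ref{thm:mixed} are trivial if $P$ or $S$ is empty, so we assume that both are nonempty.

A \emph{block set} is a nonempty set $S\subseteq\R^n$ that is a union of integral polytopes, called its \emph{blocks}, whose diameters have a common bound. Every nonempty subset of $\Z^n$ is a block set whose blocks are points; larger blocks are needed only for Theorem~\ref{thm:mixed}. A bounded set meets finitely many blocks. If $S$ is a block set, then so are its image under an integer matrix and its sum with a subgroup of $\Z^n$.

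For $\alpha\in\Z^n$, the set $\alpha S$ is a union of closed intervals with integer ends, and hence is closed. Thus $\floor{\beta}_{S,\alpha}$ is well defined, with $\max\emptyset=-\infty$. For a polyhedron $P$ we put
\[
P_S=\Big\{x\in P:\ \alpha x\le\floor{\beta}_{S,\alpha}\ \text{ whenever }\alpha\in\Z^n\text{ and }\beta=\max_{w\in P}\alpha w<\infty\Big\}.
\]
For rational $P$ and $S\subseteq\Z^n$, this is the closure studied in~\cite{DGL22}.

Let $K(S)=\rec(\cconv(S))$. A \emph{period} of $S$ is a vector $r\in\Z^n$ with $S+r\subseteq S$. Every period lies in $K(S)$.

\begin{definition}
A block set $S$ is \emph{tame} if, for every subgroup $\Lambda$ of $\Z^n$, the cone $K(S+\Lambda)$ is generated by finitely many periods of $S+\Lambda$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^n$ be tame and let $P\subseteq\R^n$ be a rational polyhedron. Then there is a rational polyhedron $Q\subseteq P$ such that
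\[
P_S=Q\cap\cconv(S+\rec(P)).
\]
In particular, $P_S$ is a rational polyhedron if $P\subseteq\cconv(S)$ or if $\conv(S)$ is a rational polyhedron.
\end{theorem}

We describe cuts by affine functions on $\R^n$, which we identify with linear functions on $\R^{n+1}$. For a point $x$ and a direction $r$, we write $\hat x=(x,1)$ and $\vec r=(r,0)$, and we use the same notation for sets. We abbreviate $\ell(\hat x)$ to $\ell(x)$. The number $\ell(\vec r\,)$ is the slope of $\ell$ along $r$. A linear function on a rational subspace is \emph{integral} if it maps integer vectors to integers.

We call $\ell$ \emph{$S$-free} if $|\ell(x)|\ge1$ for all $x\in S$. Such a function has constant sign on each block. If also $\ell<1$ on $P$, then $\ell\le-1$ on $P\cap S$, and this is the cut that $\ell$ represents. In the next definition, $Y$ will eventually consist of multiples of the generators of $P$.

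\begin{definition}
Let $Y\subseteq\Z^{n+1}$ be finite. We say that $\ell'$ \emph{dominates} $\ell$ if
\begin{equation}\label{eq:dom}
\ell(y)\le\ell'(y)\le\max\{\ell(y),0\}\quad\text{for all }y\in Y.
\end{equation}
A \emph{test sequence} for $(S,Y)$ is a sequence $(\ell_k)$ of $S$-free functions, each taking both signs on $S$, such that $\sup_k\ell_k(y)<\infty$ for all $y\in Y$. It is \emph{reducible} if there is a rational polyhedron $\Pi\subseteq\R^{n+1}$ of $S$-free functions such that, for infinitely many $k$, some member of $\Pi$ dominates $\ell_k$.
\end{definition}

When proving reducibility, we may pass to subsequences freely. We also use two standard facts. The first is Dirichlet's theorem: for every real vector $u$ and every $\varepsilon>0$, some positive integer multiple of $u$ is within $\varepsilon$ of an integer vector. The second is the following.

\begin{theorem}[{\cite[Corollary 9.1.1]{Roc}}]\label{thm:sum}
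Let $C,D$ be nonempty closed convex sets such that $\rec(C)\cap-\rec(D)$ lies in the lineality spaces of both $C$ and $D$. Then $C+D$ is closed and $\rec(C+D)=\rec(C)+\rec(D)$.
\end{theorem}

\section{Periodic sets in a cylinder}\label{sec:cyl}

In this section and the next, we rescale $\ell_k$, keep the fractional parts of its coefficients, and replace the integer parts by ones that do not depend on $k$. The following lemma says when the new function dominates the old one.

\begin{lemma}\label{lem:normal}
Let $(\ell_k)$ be a test sequence for $(S,Y)$, let $\Delta_k\ge1$, and let $h_k=\ell_k/\Delta_k$. After passing to a subsequence, we can write $h_k=a_k+\theta_k$ with $a_k$ integral and $\theta_k\to\theta$, and partition $\Z^{n+1}$ into sets $E,E^+,E^-$, so that the following hold.
\begin{enumerate}
\item[(a)] The value $a_k(y)$ is independent of $k$ for $y\in E$ and tends to $\pm\infty$ for $y\in E^\pm$. Moreover, $E=\spn(E)\cap\Z^{n+1}$.
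\item[(b)] If $a$ agrees with the $a_k$ on $E$ and $(a+\theta)(y)<0$ for all $y\in Y\cap E^-$, then $\Delta_k(a+\theta_k)$ dominates $\ell_k$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $a_k$ by rounding down the coefficients of $h_k$. By a diagonal argument, we may assume that $\theta_k$ converges and that $a_k(y)$ converges in $\Z\cup\{\pm\infty\}$ for every $y\in\Z^{n+1}$. The vectors with a finite limit form a subgroup $E$. After deleting finitely many terms, $a_k$ is independent of $k$ on a basis of $E$, and hence on $\spn(E)$. This proves (a).

For $y\in Y$, the values $h_k(y)\le\max\{\ell_k(y),0\}$ are bounded above, so $y\notin E^+$. If $y\in E$, the two functions in (b) agree at $y$. If $y\in E^-$, then $h_k(y)\to-\infty$, whereas $(a+\theta_k)(y)$ has a finite negative limit. In both cases~\eqref{eq:dom} holds for large $k$.
\end{proof}

Note that $E$ consists of the integer vectors $y$ for which $h_k(y)$ is bounded.

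\begin{theorem}\label{thm:cyl}
Let $S$ be a block set and $\Lambda$ a subgroup of $\Z^n$ such that $S+\Lambda=S$ and $K(S)=\spn(\Lambda)$. Then every test sequence $(\ell_k)$ for $(S,Y)$ is reducible.
\end{theorem}

\begin{proof}
The set $\cconv(S)$ is the sum of a compact set and $\spn(\Lambda)$. Hence every point of $S$ can be moved into a fixed bounded set by a vector of $\Lambda$. So there is a finite family $\mathcal T$ of blocks with $S=\bigcup_{T\in\mathcal T}(T+\Lambda)$.

Suppose that infinitely many $\ell_k$ vanish on $\vec\Lambda$. Infinitely many of these have the same sign $\sigma_T$ on each $T\in\mathcal T$. They lie in the rational polyhedron of all $\ell$ that vanish on $\vec\Lambda$ and satisfy $\sigma_T\ell\ge1$ on each $T\in\mathcal T$. Its members are $S$-free and every function dominates itself, so we are done.

Otherwise we may assume that $\ell_k(\vec\Lambda)$ is a nonzero subgroup of $\R$ for all $k$. The set $\ell_k(S)$ is invariant under this subgroup and misses $(-1,1)$. Therefore $\ell_k(\vec\Lambda)=\Delta_k\Z$ with $\Delta_k\ge2$. Apply Lemma~\ref{lem:normal} with these $\Delta_k$. As $h_k(S)$ is invariant under $\Z$, the function $h_k$ maps each block into an interval of the form
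\begin{equation}\label{eq:int}
[\,m+1/\Delta_k,\ m+1-1/\Delta_k\,],\qquad m\in\Z.
\end{equation}
In particular, $\hat z-\hat w\in E$ whenever $z,w$ are vertices of the same block.

For a sufficiently large index $j$, the function $a=a_j$ satisfies the hypotheses of Lemma~\ref{lem:normal}(b). Let $h_k'=a+\theta_k$. The difference $h'_k-h_k=a-a_k$ is integral and vanishes on $E$, so it is an integer constant on each block. Thus $h'_k$ also maps each block into an interval of the form~\eqref{eq:int}, and it takes integer values on $\vec\Lambda$. Since $h'_k$ converges, we may assume that its restriction $c$ to $\vec\Lambda$ is independent of $k$. We may assume the same of the integer $m=m_T$ in~\eqref{eq:int} that belongs to $h_k'(T)$, for each $T\in\mathcal T$.

Let $\Pi$ be the set of functions $\ell$ for which there is a real number $\Delta\ge2$ with
\[
\ell=\Delta c\ \text{ on }\vec\Lambda,\qquad \Delta m_T+1\le\ell\le\Delta(m_T+1)-1\ \text{ on each }T\in\mathcal T.
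\]
This is a projection of a rational polyhedron, and hence a rational polyhedron. The values of such an $\ell$ on $S$ have distance at least $1$ from $\Delta\Z$, so $\ell$ is $S$-free. Finally, $\Delta_kh'_k$ lies in $\Pi$ and dominates $\ell_k$ for large $k$.
\end{proof}

\section{Sets with a pointed recession cone}\label{sec:pointed}

This section proves the following theorem.

\begin{theorem}\label{thm:pointed}
Let $S$ be a block set such that $K=K(S)$ is generated by periods $r^1,\dots,r^m$, where $m\ge1$. Let $(\ell_k)$ be a test sequence for $(S,Y)$ with $\ell_k(\vec r^{\,j})>0$ for all $j$ and $k$. Then $(\ell_k)$ is reducible.
\end{theorem}

We first fix the notation for the section. Take $x\in S$ with $\ell_k(x)\le-1$. The values $\ell_k(x+tr^j)$, $t\in\Z_+$, form an increasing arithmetic progression that misses $(-1,1)$. Hence
\[
\Delta_k:=\min_j\ell_k(\vec r^{\,j})\ge2.
\]
We may assume that the minimum is attained at the same period $r$ for all $k$. Apply Lemma~\ref{lem:normal} with these $\Delta_k$, and keep its notation. Then
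\begin{equation}\label{eq:slopes}
h_k(\vec r\,)=1\qquad\text{and}\qquad h_k(\vec r^{\,j})\ge1\quad\text{for all }j,k.
\end{equation}

Suppose that we replace $a_k$ by a fixed integral function $a$ that agrees with it on $E$, and consider an integer point $z\in S$. If $\hat z\in E$, the value at $z$ does not change. If $\hat z\in E^-$, the value increases by an integer once $k$ is large. By~\eqref{eq:slopes}, the new value is then a value of $h_k$ at another point of $S$. The difficulty lies with the points in $E^+$, because $-r$ is not a period. We will choose $a$ so that all of these points, of which there may be infinitely many, keep a value larger than $1$.

\subsection{Choosing the integer part}

\begin{lemma}\label{lem:coercive}
Let $V$ be a subspace of $\R^{n+1}$, and let $h$ be a linear function on $V$ that is positive on $(\vec K\cap V)\setminus\{0\}$. There are a neighborhood $U$ of $h$ and a bounded set $B\subseteq\R^n$ such that $h'(\hat x)>1$ whenever $h'\in U$, $x\in S\setminus B$ and $\hat x\in V$.
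\end{lemma}

\begin{proof}
Otherwise there are functions $h^i\to h$ and points $x^i\in S$ with $\hat x^i\in V$, $\|x^i\|\to\infty$ and $h^i(\hat x^i)\le1$. Any limit point of $\hat x^i/\|\hat x^i\|$ is a nonzero vector of $\vec K\cap V$ at which $h\le0$, a contradiction.
\end{proof}

Let $G=E^+\cap\big(\{\hat z:z\in S\cap\Z^n\}\cup(-Y)\big)$.

\begin{lemma}\label{lem:approx}
For every rational subspace $V$ of $\R^{n+1}$ containing $E$, there is an integral function $a$ on $V$ that agrees with the $a_k$ on $E$ and such that $h=a+\theta$ satisfies
\begin{equation}\label{eq:good}
h>0\ \text{ on }(\vec K\cap V)\setminus\{0\}\qquad\text{and}\qquad h>1\ \text{ on }G\cap V.
\end{equation}
\end{lemma}

\begin{proof}
The cone $\vec K\cap V$ is rational polyhedral, so the first condition in~\eqref{eq:good} amounts to positivity on a finite set $W$ of nonzero integer generators. By Lemma~\ref{lem:coercive}, near a function satisfying the first condition, the second also amounts to finitely many strict inequalities. Hence the functions satisfying~\eqref{eq:good} form an open set.

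We use induction on $\dim V$. If $V=\spn(E)$, let $a$ be the common restriction of the $a_k$. Then $h=\lim h_k$ on $V$, so the first condition follows from~\eqref{eq:slopes}. The second holds because $G\cap V=\emptyset$.

Now let $V\ne\spn(E)$. Then $V$ contains an integer vector outside $E$, so $\|h_k|_V\|\to\infty$. Let $u$ be a limit point of $h_k|_V/\|h_k|_V\|$. Then $u\neq0$, and
\begin{equation}\label{eq:u}
u=0\ \text{ on }E,\qquad u\ge0\ \text{ on }W\cup(G\cap V).
\end{equation}
Let $V'$ be the span of the integer vectors in $\ker u$. It is a proper rational subspace of $V$ that contains $E$, so the induction hypothesis gives a function $a'$ on $V'$. Since $V'\cap\Z^{n+1}$ is a direct summand of $V\cap\Z^{n+1}$, we can extend $a'$ to an integral function on $V$. For $t\ge0$, let
\[
h^t=a'+\theta+tu.
\]

Consider $y\in W\cup(G\cap V)$. By~\eqref{eq:u}, $h^t(y)$ is nondecreasing in $t$. If $u(y)=0$, then $y\in V'$, and the inequality that~\eqref{eq:good} requires at $y$ holds for all $t$. If $u(y)>0$, it holds for all large $t$. So we can first choose $t$ such that $h^t>0$ on the finite set $W$. By Lemma~\ref{lem:coercive}, only finitely many $y\in G\cap V$ then have $h^t(y)\le1$. Increasing $t$ removes these violations and creates no new ones. Hence $h^{t_0}$ satisfies~\eqref{eq:good} for some $t_0>0$.

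Choose $\varepsilon>0$ so that, for every linear function $e$ on $V$ with $\|e\|<\varepsilon$, the function $h^{t_0}+e$ satisfies~\eqref{eq:good} and $|e|<1$ on a fixed basis of $E$. By Dirichlet's theorem, there are an integer $N\ge1$ and an integral function $b$ on $V$ such that $e=b-Nt_0u$ has norm less than $\varepsilon$. On the basis of $E$ we have $|b|=|e|<1$, so $b$ vanishes on $E$. Put $a=a'+b$. Then
\[
a+\theta=(h^{t_0}+e)+(N-1)t_0u,
\]
and this function satisfies~\eqref{eq:good} by~\eqref{eq:u}.
\end{proof}

\subsection{Constructing the polyhedral family}

\begin{proof}[Proof of Theorem~\ref{thm:pointed}]
Take $a$ and $h=a+\theta$ from Lemma~\ref{lem:approx} with $V=\R^{n+1}$. Let $h'_k=a+\theta_k$, so that $h'_k\to h$. If $y\in Y\cap E^-$, then $-y\in G$, and so $h(y)<0$. By Lemma~\ref{lem:normal}(b), $\Delta_kh'_k$ dominates $\ell_k$ for large $k$.

\textbf{Claim.} \emph{For each block $T$ and all sufficiently large $k$, we have $|h'_k|\ge1/\Delta_k$ on $T$.}

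\emph{Proof of Claim.} Recall that $|h_k|\ge1/\Delta_k$ on $S$ and that $h_k$ has constant sign on $T$. There are three cases.

If $\hat z\in E$ for all vertices $z$ of $T$, then $h'_k=h_k$ on $T$.

Suppose that $\hat z\in E\cup E^+$ for all vertices, and $\hat z\in E^+$ for at least one. For large $k$, the function $h_k$ is positive at that vertex, so $h_k\ge1/\Delta_k$ on $T$. At a vertex in $E$ we have $h'_k=h_k\ge1/\Delta_k$. At a vertex in $E^+$ we have $h>1$ by~\eqref{eq:good}, so $h'_k>1$ for large $k$. Hence $h'_k\ge1/\Delta_k$ on $T$.

Finally, suppose that $\hat z\in E^-$ for some vertex $z$. For large $k$, the function $h_k$ is negative on $T$. The interval $h_k(T)$ then contains no integer: if it contained $-t$, then $h_k$ would have a zero on $T+tr\subseteq S$ by~\eqref{eq:slopes}. So its length is less than $1$, and therefore $\hat z-\hat w\in E$ for every vertex $w$ of $T$. It follows that $a-a_k$ is constant on $T$, with integer value $t_k=a(z)-a_k(z)$. For large $k$ we have $t_k\ge0$, so every $x\in T$ satisfies
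\[
h'_k(x)=h_k(x)+t_k=h_k(x+t_kr)\quad\text{and}\quad x+t_kr\in S.
\]
This proves the claim.

Apply Lemma~\ref{lem:coercive} to $h$, taking for $U$ a rational cube with $h$ in its interior. Let $\mathcal T$ be the finite family of blocks that meet $B$. By the claim, there are signs $\sigma_T$ such that, for infinitely many $k$, we have $h'_k\in U$ and $\sigma_Th'_k\ge1/\Delta_k$ on each $T\in\mathcal T$. For these $k$, the function $\Delta_kh'_k$ belongs to
\[
\Pi=\{\ell\in U+\cone(U):\ \sigma_T\ell\ge1\text{ on each }T\in\mathcal T\},
\]
because $U+\cone(U)=\{\Delta h':\Delta\ge1,\ h'\in U\}$. The set $\Pi$ is a rational polyhedron. Its members exceed $1$ on $S\setminus B$ and have absolute value at least $1$ on $S\cap B$, so they are $S$-free.
\end{proof}

\section{General tame sets}\label{sec:general}

To reach one of the two cases above, we enlarge $S$ as far as the test sequence permits.

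\begin{theorem}\label{thm:reducible}
If $S$ is tame, then every test sequence $(\ell_k)$ for $(S,Y)$ is reducible.
\end{theorem}

\begin{proof}
Consider the subgroups $\Lambda$ of $\Z^n$ such that infinitely many $\ell_k$ are $(S+\Lambda)$-free. The trivial subgroup is one of them, and ascending chains of subgroups of $\Z^n$ stabilize. So we can choose a maximal such $\Lambda$. Let $S'=S+\Lambda$, and keep only the $S'$-free terms. They form a test sequence for $(S',Y)$. As $S\subseteq S'$, it suffices to prove reducibility for $S'$.

Let $r^1,\dots,r^m$ be periods of $S'$ that generate $K(S')$. We may assume that the sign $\sigma_j\in\{0,\pm1\}$ of $\ell_k(\vec r^{\,j})$ is independent of $k$.

\textbf{Claim.} \emph{If $\sigma_j=0$, or if $\sigma_i\sigma_j<0$ for some $i$, then $r^j\in\Lambda$.}

\emph{Proof of Claim.} By the maximality of $\Lambda$, it is enough to show that each $\ell_k$ is $(S'+\Z r^j)$-free. This is clear if $\sigma_j=0$. Otherwise let $s=\ell_k(\vec r^{\,j})$ and $s'=\ell_k(\vec r^{\,i})$. The closure $A$ of $\ell_k(S')$ misses $(-1,1)$ and satisfies $A+s\subseteq A$ and $A+s'\subseteq A$. Since $ss'<0$, Dirichlet's theorem gives integers $N\ge1$ and $N'\ge0$ with $|Ns+N's'|$ arbitrarily small. So $-s$ is a limit of numbers $(N-1)s+N's'$, and hence $A-s\subseteq A$. Thus $\ell_k(S'+\Z r^j)\subseteq A$, which proves the claim.

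The elements of $\Lambda$ are periods of $S'$, so $L=\spn(\Lambda)$ is contained in $K(S')$. If all $r^j$ lie in $\Lambda$, then $K(S')=L$, and Theorem~\ref{thm:cyl} applies.

Otherwise, by the claim, $\sigma_j\ne0$ whenever $r^j\notin\Lambda$, and all nonzero $\sigma_j$ are equal. Replacing $(\ell_k)$ by $(-\ell_k)$ and $Y$ by $-Y$ gives a test sequence that is reducible exactly when the original one is. So we may assume that all $\sigma_j\ge0$. The slopes of $\ell_k$ are then nonnegative on $K(S')$, and hence zero on $L$.

Let $\pi$ be an integer matrix of full row rank with kernel $L$. Then $\ell_k=\bar\ell_k\circ\pi$, where $(\bar\ell_k)$ is a test sequence for $\bar S=\pi(S')$ and $\bar Y=\{(\pi x,t):(x,t)\in Y\}$. The closed convex set $\cconv(S')$ is invariant under translations by $L$. Hence its image under $\pi$ is $\cconv(\bar S)$, and $K(\bar S)=\pi(K(S'))$. This cone is generated by the periods $\pi r^j$ with $r^j\notin\Lambda$, along which the $\bar\ell_k$ have positive slopes. Theorem~\ref{thm:pointed} gives a polyhedron $\bar\Pi$ for $(\bar\ell_k)$, and $\Pi=\{\bar\ell\circ\pi:\bar\ell\in\bar\Pi\}$ shows that $(\ell_k)$ is reducible.
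\end{proof}

Test sequences do not account for the cuts that are valid for all of $S$. These cuts are the subject of the next lemma.

\begin{lemma}\label{lem:H}
If $S$ is tame and $P$ is a rational polyhedron, then $P_S\subseteq H:=\cconv(S+\rec(P))$.
\end{lemma}

\begin{proof}
We first show that the lineality space $L$ of $H$ is rational. Let $\Lambda=L\cap\Z^n$ and $L_0=\spn(\Lambda)$. Put $C=\cconv(S+\Lambda)$ and $D=\rec(P)+L_0$, so that $H$ is the closure of $C+D$. By tameness, $\rec(C)+D$ is a rational polyhedral cone. Its lineality space is rational and lies between $L_0$ and $L$, so it equals $L_0$. In particular, $\rec(C)\cap-D\subseteq L_0$. By Theorem~\ref{thm:sum}, $\rec(H)=\rec(C)+D$, and so $L=L_0$.

Next we separate a point $x\notin H$ from $H$ by a rational inequality (compare~\cite{CT}). Let $\sigma$ be the support function of $H$, and let $\Omega$ be the cone on which $\sigma$ is finite. The polar of $\Omega$ is $\rec(H)$, so $\Omega$ spans the rational subspace $L^\perp$. Choose $\alpha\in\Omega$ with $\alpha x>\sigma(\alpha)$. As $\sigma$ is sublinear, this inequality persists when we add to $\alpha$ a small positive multiple of a relative interior point of $\Omega$. So we may take $\alpha$ in the relative interior of $\Omega$. Since $\sigma$ is continuous there, we may take $\alpha$ rational, and then integral. As $\alpha\le0$ on $\rec(P)$, the number $\beta=\max_{w\in P}\alpha w$ is finite. Now $\floor{\beta}_{S,\alpha}\le\sigma(\alpha)<\alpha x$, so $x\notin P_S$.
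\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $P_S\ne\emptyset$, since otherwise we can take $Q=\emptyset$. Then every cut has a finite right-hand side. Write
\[
P=\conv\{v^1,\dots,v^g\}+\cone\{d^1,\dots,d^s\}
\]
with rational generators. Let $Y\subseteq\Z^{n+1}$ consist of one positive multiple of each $\hat v^i$ and each $\vec d^{\,j}$. Call $\ell$ \emph{admissible} if $\ell(v^i)<1$ for all $i$ and $\ell(\vec d^{\,j})\le0$ for all $j$. By~\eqref{eq:dom}, if $\ell'$ dominates an admissible $\ell$, then $\ell'$ is admissible and $\ell'\ge\ell$ on $P$.

For a rational polyhedron $\Pi$ of $S$-free functions, let $\Pi^\circ$ be the set of its admissible members, and let
\[
Q(\Pi)=\{x\in P:\ \ell(x)\le-1\text{ for all }\ell\in\Pi^\circ\}.
\]
We claim that $Q(\Pi)$ is a rational polyhedron containing $P_S$. This is clear if $\Pi^\circ=\emptyset$. Otherwise the closure of $\Pi^\circ$ is the rational polyhedron obtained by relaxing the strict inequalities. Replacing $\Pi^\circ$ by its closure does not change $Q(\Pi)$. Each generating point and ray of that closure gives one rational inequality on $x$, and these inequalities define $Q(\Pi)$ within $P$.

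For the containment, note that the rational functions are dense in $\Pi^\circ$. So it suffices to show that $\ell\le-1$ on $P_S$ for rational $\ell\in\Pi^\circ$. Write $\ell(x)=(\alpha x+\gamma)/N$ with $\alpha\in\Z^n$ and $N>0$, and let $\beta=\max_{w\in P}\alpha w$. Every $z\in S$ with $\alpha z\le\beta$ has $\ell(z)<1$, and hence $\ell(z)\le-1$. Therefore the cut $\alpha x\le\floor{\beta}_{S,\alpha}$ implies $\ell(x)\le-1$, as claimed.

There are countably many rational polyhedra of $S$-free functions. List them as $\Pi_1,\Pi_2,\dots$, and put $Q_k=Q(\Pi_1)\cap\dots\cap Q(\Pi_k)$. By the above and Lemma~\ref{lem:H}, $P_S\subseteq Q_k\cap H$ for all $k$. Suppose that equality never holds, and choose $x^k\in(Q_k\cap H)\setminus P_S$ for each $k$.

For a given $k$, there is $\alpha\in\Z^n$ such that $\beta=\max_{w\in P}\alpha w$ and $\beta^-=\floor{\beta}_{S,\alpha}$ satisfy $\beta^-<\alpha x^k\le\beta$. If $\alpha z\le\beta$ held for all $z\in S$, then $\alpha x\le\beta^-$ would be valid for $H$, although $x^k\in H$. So $\beta^+=\min\{\alpha z:z\in S,\ \alpha z\ge\beta\}$ exists. We have $\beta^+>\beta$, because $\beta^-<\beta$ means that $\beta\notin\alpha S$. The function
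\[
\ell_k(x)=\frac{2\alpha x-\beta^+-\beta^-}{\beta^+-\beta^-}
\]
is $S$-free and admissible, takes both signs on $S$, and satisfies $\ell_k(x^k)>-1$.

Thus $(\ell_k)$ is a test sequence for $(S,Y)$. By Theorem~\ref{thm:reducible}, there are indices $i\le k$ and a function $\ell'\in\Pi_i$ that dominates $\ell_k$. Then $\ell'\in\Pi_i^\circ$ and $\ell'(x^k)\ge\ell_k(x^k)>-1$. This contradicts $x^k\in Q(\Pi_i)$. Hence $P_S=Q_k\cap H$ for some $k$.
\end{proof}

\section{Integer points under convex polynomial constraints}\label{sec:poly}

To prove Theorem~\ref{thm:poly}, it remains to check that a nonempty set of the form~\eqref{eq:poly} is tame. Let
\[
C=\{w\in\R^{n+p+q}:f_i(w)\le0\text{ for all }i\},\qquad X=C\cap(\Z^{n+p}\times\R^q),
\]
so that $S=\proj_x(X)$. We write $\partial_df$ for the derivative of $f$ in the direction $d$.

\begin{lemma}\label{lem:rec}
A vector $d$ lies in $\rec(C)$ if and only if each $\partial_df_i$ is a nonpositive constant. In particular, $\rec(C)$ is a rational polyhedral cone.
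\end{lemma}

\begin{proof}
The condition is clearly sufficient. Conversely, let $d\in\rec(C)$. For a finite convex function $f$, the limit of $(f(w+td)-f(w))/t$ as $t\to\infty$ is independent of $w$~\cite[Theorem 8.5]{Roc}. Taking $w\in C$ shows that this limit is nonpositive for $f=f_i$. For a convex univariate polynomial of degree at least two, the corresponding limit is $+\infty$. Hence $t\mapsto f_i(w+td)$ is affine for every $w$, with a nonpositive slope that is independent of $w$. The last assertion holds because the coefficients of $\partial_df_i$ are rational linear functions of $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We show by induction on the number $m$ of constraints that $S$ is tame. Theorem~\ref{thm:main} then gives the result. Let $\Lambda$ be a subgroup of $\Z^n$. Put $\Gamma=\Lambda\times\Z^p\times\R^q$ and $L=\spn(\Gamma)$, so that $S+\Lambda=\proj_x(X+\Gamma)$.

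Suppose that $\partial_df_i<0$ for some $i$ and some $d\in L\cap\rec(C)$. This cone is rational polyhedral, so we may choose $d$ rational and then scale it into $\Gamma$. Define $X'$ and $S'$ by keeping only the constraints with $\partial_df_j=0$. These constraints are invariant under translation by $d$. The others are satisfied at any given point after adding a large multiple of $d$. So $X+\Z d=X'$, and hence $S+\Lambda=S'+\Lambda$. The induction hypothesis applies to $S'$.

Otherwise, as is always the case for $m=0$, the cone $L\cap\rec(C)$ lies in the lineality space of $C$. By Theorem~\ref{thm:sum}, $C+L$ is closed with recession cone $\rec(C)+L$. Write $C+L=D\times\R^{p+q}$. Then $D$ is a closed convex set containing $S+\Lambda$, so
\[
K(S+\Lambda)\subseteq\rec(D)=\proj_x(\rec(C))+\spn(\Lambda).
\]
The right-hand side is generated by the projections of finitely many integer generators of $\rec(C)$, together with a basis of $\Lambda$ and its negatives. All these vectors are periods of $S+\Lambda$. So they lie in $K(S+\Lambda)$ and generate it.
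\end{proof}

\section{Mixed-integer setting}\label{sec:mixed}

The mixed-integer closure of~\cite{DGL22}, which extends the projected CG cuts of~\cite{BCDFL}, uses only inequalities in the integer variables. The closure in Theorem~\ref{thm:mixed} can be strictly smaller. For example, let
\[
S=\{(x,y)\in\Z^2\times\R:\ y\ge0,\ y\le x_1,\ y\le x_2,\ y\ge x_1+x_2-1\},
\]
and let $P\subseteq\conv(S)$ be the triangle with vertices $(1,0,0)$, $(0,1,0)$ and $(\frac12,\frac12,\frac14)$. Every function $\alpha x$ attains its maximum over $P$ at a point of $S$, so no cut in $x$ alone removes anything. On the other hand, the valid inequality $2y-x_1-x_2\le-\frac12$ gives the cut $2y-x_1-x_2\le-1$, which removes the third vertex.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Let $S$ be a rational linear image of $X=R\cap(\Z^p\times\R^q)$. Write $R=B+\cone\{r^1,\dots,r^m\}$ with a rational polytope $B$ and integer vectors $r^j$, and let $B'=B+\sum_j[0,1]r^j$. Splitting the coefficients of the $r^j$ into integer and fractional parts gives
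\[
X=\big(B'\cap(\Z^p\times\R^q)\big)+\textstyle\sum_j\Z_+r^j.
\]
Hence $S=F+M$, where $F$ is a finite union of rational polytopes and $M$ is the set of nonnegative integer combinations of finitely many rational vectors.

For every positive integer $N$ we have $(NP)_{NS}=N(P_S)$. So we may assume that these polytopes and vectors are integral, and then $S$ is a block set. For each subgroup $\Lambda$ of $\Z^n$,
\[
\conv(S+\Lambda)=\conv(F)+\cone(M)+\spn(\Lambda).
\]
Thus $S$ is tame and $\conv(S)$ is a rational polyhedron. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Nonpolyhedral closures}\label{sec:neg}

We now prove Theorem~\ref{thm:neg}. In each example, a segment of $P$ is removed by a sequence of cuts with unbounded coefficients. The next lemma shows that polyhedrality would force a bounded sequence of cuts with similar behavior, which we then rule out. We write $e^i$ for the unit vectors.

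\begin{lemma}\label{lem:test}
Let $S\subseteq\Z^n$, let $P$ be a polytope, and let $v\in P$ and $z^0,\dots,z^m\in P\cap S$. Put $\bar z=(z^1+\dots+z^m)/m$. Suppose that $P_S$ is a polyhedron and that $\bar z+t(v-\bar z)\notin P_S$ for $0<t\le1$. Then there are affine functions $\ell_k$ such that
\begin{enumerate}
\item[(i)] $\min_P\ell_k=0$, and $\ell_k$ takes no value in $[0,1)$ on $S$;
\item[(ii)] $\ell_k(v)<1$, the values $\ell_k(z^0)$ are bounded, and $\ell_k(z^i)\to1$ for $i=1,\dots,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points $z^i$ lie in $P_S$, and hence so does $\bar z$. The cone of feasible directions of the polyhedron $P_S$ at $\bar z$ is closed and does not contain $v-\bar z$. So for some $\delta\in(0,1)$ it does not contain $v'-\bar z$, where $v'=(1-\delta)v+\delta z^0$.

For $k\ge2$, the point $x^k=(1-\frac1k)\bar z+\frac1kv'$ of $P$ therefore violates a cut $\alpha x\le\floor{\beta}_{S,\alpha}$ with $\beta=\max_{w\in P}\alpha w$. The function $\ell_k(x)=(\beta-\alpha x)/(\beta-\floor{\beta}_{S,\alpha})$ satisfies (i) and $\ell_k(x^k)<1$. By (i), $\ell_k(z^i)\ge1$ for all $i$, and $\ell_k\ge0$ on $P$. It follows that $\ell_k(v')<1$ and $\ell_k(\bar z)<k/(k-1)$. The first inequality gives $\ell_k(v)<1$ and $\ell_k(z^0)<1/\delta$. The second gives $\ell_k(z^i)\to1$ for $i\ge1$.
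\end{proof}

By (i), a limit point of $(\ell_k)$ takes no value in $(0,1)$ on $S$.

\subsection{Irrational polyhedra and unions}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(a) and (b)]
In $\R^6$, let
\begin{gather*}
z^0=e^1,\quad z^1=2e^3,\quad z^2=z^1+e^2,\quad z^3=z^1+e^4,\quad z^4=z^1+e^5,\quad z^5=z^1+e^6,\\
b=-e^1+e^2,\quad c=-e^1+3e^3,\quad r^1=2e^3+e^4,\quad r^2=2e^3-e^4.
\end{gather*}
For (a), let $d^1=r^1+\sqrt2e^5$, $d^2=r^2+\sqrt2e^6$ and
\[
R=\conv\{z^0,\dots,z^5,\ b,\ b+e^5,\ c,\ c+e^6\}+\cone\{d^1,d^2\}.
\]
The ray $\{(\mu,\sqrt2\mu):\mu\ge0\}$ is the set of solutions $(\mu,\nu)$ of $\|(\mu,\mu)\|_2\le\nu$ and $\|(\nu,\nu)\|_2\le2\mu$ (compare~\cite{LVZ}). So $R$ has a rational second-order cone description with auxiliary continuous variables. For (b), let
\[
R_1=b+\cone\{r^1\},\qquad R_2=\conv\{z^0,\dots,z^5,c\}+\cone\{r^2\}.
\]
In both cases, put $v=(z^0+b)/2=e^2/2$ and $P=\conv\{v,z^0,\dots,z^5\}$. This is a full-dimensional rational simplex in $\conv(S)$. We use three properties that the two sets $S$ share.
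\begin{enumerate}
\item[(1)] Every $x\in S$ has $x_1\in\{-1,0,1\}$, $x_2\in\{0,1\}$, $x_3\ge0$ and $x_4\ge-x_3/2$.
\item[(2)] If $x\in S$ and $x_1=0$, then $x_3\ge2$.
\item[(3)] The pairs $(x_3,x_4)$ with $x\in S$ and $x_1=-1$ are exactly $(2\mu,\mu)$ and $(3+2\mu,-\mu)$ for $\mu\in\Z_+$.
\end{enumerate}
Property (1) can be read off the generators.

For (2), express $x$ in terms of the generators. Let $\lambda_0$ and $\lambda_2$ be the weights of $z^0$ and $z^2$, and let $\lambda_b$ and $\lambda_c$ be the total weights of $\{b,b+e^5\}$ and $\{c,c+e^6\}$. Then $\lambda_0=\lambda_b+\lambda_c$ and $x_2=\lambda_b+\lambda_2$. If $x_2=0$, then $\lambda_b=0$. If $x_2=1$, then $\lambda_0=0$, and again $\lambda_b=0$. So $\lambda_0=\lambda_c\le\frac12$, and the integer $x_3$ is at least $3\lambda_c+2(1-2\lambda_c)\ge\frac32$.

Property (3) is immediate in case (b). In case (a), a point of $R$ with $x_1=-1$ and $x_2=1$ has the form $b+\lambda e^5+\mu_1d^1+\mu_2d^2$, with $\lambda\in[0,1]$ and $\mu_1,\mu_2\ge0$. Suppose that it is integral. Its third and fourth coordinates show that $\mu_2$ is rational. Its sixth coordinate $\sqrt2\mu_2$ then gives $\mu_2=0$, and so $\mu_1=x_4\in\Z_+$. Conversely, every $\mu_1\in\Z_+$ gives an integer point for a suitable $\lambda$. The points with $x_1=-1$ and $x_2=0$ are treated in the same way, starting from $c$.

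Next we exhibit cuts. For an integer $N\ge2$, let $\varepsilon=3/(2N)$ and
\[
\ell(x)=\big(N(2+\varepsilon)+\varepsilon\big)x_1+x_3+\varepsilon x_4 .
\]
This rational function is nonnegative on $P$. By (1) and (2), it is at least $2-\varepsilon$ at the points of $S$ with $x_1\ge0$. By (3) and $3=2N\varepsilon$, its other values on $S$ are $(\mu-N)(2\pm\varepsilon)-\varepsilon$ for $\mu\in\Z_+$. Each of these is negative or at least $2-2\varepsilon$. Hence $\ell\ge2-2\varepsilon$ on $P_S$. Letting $N\to\infty$, we see that every $x\in P_S$ with $x_1=0$ has $x_3\ge2$. So the condition on the segment in Lemma~\ref{lem:test} holds with $m=5$.

Suppose that $P_S$ is a polyhedron, and take $\ell_k$ from that lemma. By (i), $\ell_k(z^i)\ge1$ for all $i$, and so $\ell_k(v)=0$. By (ii), the $\ell_k$ are bounded at the vertices of $P$, and a subsequence converges to $(tx_1+x_3)/2$ for some $t\ge2$. By (3), $S$ contains a point with $x_1=-1$ and $x_3=\floor{t}+1$. The value of the limit at this point lies in $(0,1)$, a contradiction.
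\end{proof}

\subsection{An irrational simplex}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(c)]
Let
\[
R=\{x\in\R^4:\ x_3\ge0,\ |x_1|\le1-x_3,\ |x_2|\le1-x_3,\ x_4\ge3x_3-2\}.
\]
Its vertices are $(\pm1,\pm1,0,-2)$ and $(0,0,1,1)$, and its recession cone is generated by $e^4$. So $R=\conv(S)$ for $S=R\cap\Z^4$. Put
\[
z^0=e^1,\quad z^1=e^4,\quad z^2=e^3+e^4,\quad v=\tfrac12e^3,\quad w=\tfrac14\big(\sqrt2,-1,0,\tfrac12\big).
\]
Then $P=\conv\{v+w,v-w,z^0,z^1,z^2\}$ is a full-dimensional simplex in $R$. With $m=2$ we have $\bar z=v+e^4$.

Let $\varepsilon>0$ be rational. The positive integer multiples of $\sqrt2$ are dense modulo $1$, so there are integers $A\ge1$ and $B$ with $|\sqrt2A-B+\frac12|<\varepsilon$. The function $\ell(x)=Ax_1+Bx_2+\varepsilon x_3+x_4$ exceeds $\varepsilon/4$ at $v\pm w$ and is at least $1$ at the other vertices, so it is positive on $P$. At a point of $S$, it is an integer if $x_3=0$ and exceeds $1$ if $x_3=1$. Hence $\ell\ge1$ on $P_S$. Letting $\varepsilon\to0$, we see that every $x\in P_S$ with $x_1=x_2=0$ has $x_4\ge1$. This gives the condition on the segment in Lemma~\ref{lem:test}.

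Suppose that $P_S$ is a polyhedron, and take $\ell_k$ from that lemma. The slope $s_k=\ell_k(\bar z)-\ell_k(v)$ along the period $e^4$ is positive, since $\ell_k(v)<1\le\ell_k(\bar z)$. As $v\in\conv(S)$, some point of $S$ has $\ell_k<1$, and hence $\ell_k<0$. Adding $e^4$ repeatedly to that point and using (i), we get $s_k\ge1$. Therefore
\[
0\le\ell_k(v)\le\ell_k(\bar z)-1\to0.
\]
The values $\ell_k(v\pm w)$ are nonnegative with mean $\ell_k(v)$, so they tend to $0$ as well.

A subsequence of $(\ell_k)$ thus converges to a function that vanishes at $v\pm w$ and equals $1$ at $z^1$ and $z^2$. Such a function has the form $Ax_1+Bx_2+x_4$, with real $A,B$ satisfying $\sqrt2A-B+\frac12=0$. At least one of $A,B$ is not an integer. The values of the limit on $S$ include $j-|A|$ and $j-|B|$ for all $j\in\Z_+$, and so one of its values lies in $(0,1)$. This is a contradiction.
\end{proof}

\section{Conclusion}

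Theorem~\ref{thm:main} derives the polyhedrality of the $S$-CG closure from a condition on the recession cones of $S$ and its periodic enlargements. It contains the theorems on the closure of a rational polyhedron in~\cite{S80,DS12,DGL21} and the main theorem of~\cite{DGL22}. Theorem~\ref{thm:neg} shows that neither tameness nor the rationality of $P$ can be omitted, even when $P\subseteq\conv(S)$. We do not claim that tameness is necessary, and it would be interesting to know whether a single rational second-order cone constraint already allows a nonpolyhedral closure. Our proof uses compactness and gives no bound on the number or the encoding size of the facets of $P_S$. We do not know whether that size is polynomial in the input, even for linear constraints.

\end{document}
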